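# The price of unknown payoff-observation errors for cooperation incentives in evolutionary population games

Claude

*Autonomous unpublished manuscript*

**Abstract—** Wang, Yin, Chen, and Cao recently derived the cheapest incentive protocol for establishing cooperation under payoff-observation errors. That protocol depends on the error parameters, which an institution cannot observe. We determine how closely its cost can be approached when the errors and the strength of selection $\omega$ must be learned during the intervention, in a well-mixed population of $n$ agents playing the Prisoner's Dilemma. Suppose that selection is weak, $\omega$ is known up to a constant factor, cooperation needs an incentive at every state, and a collapse of cooperation is sufficiently penalized. For large $n\omega$ and every initial cooperation level but one, we prove that every adaptive protocol has worst-case relative excess cost at least of order $(n\omega)^{-3/5}$, and we construct a protocol attaining this order. Under non-weak selection, the same order holds near almost every parameter value that satisfies an explicit inequality. The obstruction is that errors can be confounded with selection. If the errors are known, or if $\omega$ is known and both initial payoffs under the optimal protocol are nonzero, the excess is only $O(\ln(n\omega)/(n\omega))$.

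**Index Terms—** Evolutionary game theory, adaptive control, cooperative behavior, payoff-observation errors, minimax lower bound.

## I. Introduction

Institutions can move a population of self-interested agents toward cooperation by rewarding cooperators and punishing defectors [1], [2]. Both instruments are expensive, so much work has been devoted to their cost. Duong and Han analyzed this cost in finite populations [3]. For mean-field dynamics, optimal control theory gives the cheapest state-dependent rewards, punishments, and combined incentives [4], [5].

Recently, Wang *et al.* [6] allowed agents to misjudge each other's payoffs. In their model, cooperators scale the payoff of defectors by $1-\alpha$, and defectors scale that of cooperators by $1-\beta$. They derived the optimal protocol under weak selection and showed that errors can lower its cost. Errors also change what the institution needs to know. Without them, the optimal incentive under weak selection is twice the cost of cooperating. With them, it depends on $\alpha$ and $\beta$, which are private perceptions. The institution can only infer these from changes of strategy, and it pays for incentives while doing so.

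Related learning problems have been studied in other models. Adaptive-gain controllers steer replicator dynamics with limited knowledge of the game [7]. Adaptive incentive design learns the preferences of strategic agents from their responses [8], and now has regret guarantees [9] and a minimax theory for quadratic leader–follower problems [10]. In dynamic pricing [11], [12] and linear-quadratic control [13], an optimal action that reveals too little forces square-root regret, whereas random covariates can restore logarithmic regret [14]. The closest setting to ours is pricing under the Bass diffusion model, where Agrawal *et al.* [15] learn along a single trajectory and obtain regret exponent $2/3$ in the market size. These results do not cover incentives for a population that imitates with observation errors.

In this paper, we determine how far the optimality result of [6] extends to an institution that knows neither the errors nor the exact strength of selection. We work with the finite-population Markov chain underlying that model. Our lower bound uses the principle, from [11]–[13], that information must be paid for by deviating from the optimal action. Our protocol re-estimates on blocks of doubling length, a standard device also used in [15]. The new ingredient is that errors and selection are exactly confounded at any fixed pair of payoffs, and become distinguishable only as the payoff vector turns. This produces the exponent $3/5$.

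Our contributions are as follows. They concern large $n\omega$ and require Assumptions 1–3 below.

- Under weak selection, every protocol has worst-case relative excess cost at least of order $(n\omega)^{-3/5}$ over any parameter set with nonempty interior. This includes randomized and history-dependent protocols.
- We construct a protocol that attains this order, with no logarithmic loss. Both bounds extend to non-weak selection near almost every parameter value satisfying (6).
- Near the same parameter values, we determine the order of the excess cost as a function of the accuracy of prior knowledge, down to accuracy of order $(n\omega)^{-1/2}$.
- The excess falls to $O(\ln(n\omega)/(n\omega))$ if the errors are known. The same holds if $\omega$ is known and both initial payoffs under the optimal protocol are nonzero.

Section II formulates the problem, and Section III contains the results and proofs. Section IV gives numerical examples, and Section V concludes.

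**Notation:** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The set $\mathcal B(A,r)$ is a closed ball of symmetric $2\times2$ matrices. We put $\mathbf 1=(1,1)^\top$ and $\sigma(s)=1/(1+e^{-s})$. The letter $K$ denotes a positive constant that may change between occurrences and depends only on the fixed data of Section II-C. We write $F\lesssim G$ for $F\le KG$, and $F\asymp G$ if also $G\lesssim F$.

## II. Problem formulation

### A. Prisoner's Dilemma game with the combined incentive

We use the model of [6]. Each of $n$ agents either cooperates, paying $c$ to give a benefit $b>c>0$, or defects. For an incentive $u\ge0$, a cooperator receives $pu$ and a defector is fined $(1-p)u$, where $p\in[0,1]$ is fixed. If the proportion of cooperators is $x$, the average payoffs are

$$
\Pi(x,u)=\begin{pmatrix}\Pi_C\\ \Pi_D\end{pmatrix}
=\begin{pmatrix}bx-c+pu\\ bx-(1-p)u\end{pmatrix}
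=y(x)\mathbf 1+(u-c)\mathbf a, \tag{1}
$$

where $y(x)=bx-(1-p)c$ and $\mathbf a=(p,p-1)^\top$. The institution spends $n(n-1)m(x)u$, where $m(x)=px+(1-p)(1-x)$.

### B. Evolutionary dynamics with payoff-observation errors

Write the strength of selection as $\omega=\varepsilon\kappa$. The scale $\varepsilon\in(0,1]$ is known and the factor $\kappa>0$ is unknown. Weak selection means that $\varepsilon$ is small. We collect the three unknowns in the symmetric matrix

$$
A=\kappa\begin{pmatrix}1-\beta&-1\\-1&1-\alpha\end{pmatrix},\qquad |\alpha|,|\beta|<1. \tag{2}
$$

Put $(s_1,s_2)^\top=\varepsilon A\Pi(x,u)$. Under the Fermi rule with errors, a defector imitates a cooperator with probability $\sigma(s_1)$, and a cooperator imitates a defector with probability $\sigma(s_2)$.

Let $X_\tau$ and $u_\tau$ be the cooperation level and the incentive at step $\tau$, and let $\Pi_\tau=\Pi(X_\tau,u_\tau)$. As in [6, Appendix A],

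$$
X_{\tau+1}-X_\tau=
\begin{cases}
+1/n&\text{with probability }X_\tau(1-X_\tau)\sigma(s_1),\\
-1/n&\text{with probability }X_\tau(1-X_\tau)\sigma(s_2),\\
0&\text{otherwise.}
\end{cases} \tag{3}
$$

Define

$$
M=n/\varepsilon,\qquad N=n\varepsilon,\qquad
f_A(x,u)=\frac{\sigma(s_1)-\sigma(s_2)}{\varepsilon}.
$$

Then $MN=n^2$, $\varepsilon^2M=N$, and $M\ge N$. Starting from $X_0=x_0$, we have

$$
X_\tau=x_0+\frac1M\sum_{i<\tau}X_i(1-X_i)f_A(X_i,u_i)+W_\tau, \tag{4}
$$

where $W$ is a martingale. Its increments are bounded by $2/n$ and have conditional variance at most $n^{-2}$.

A direct calculation gives $s_1-s_2=\omega k\,(u-u^\circ(x))$, where

$$
k=2-(1-p)\alpha-p\beta,\qquad
u^\circ(x)=\frac{(2-\beta)c-(\alpha-\beta)bx}{k}=c-\frac{(\alpha-\beta)y(x)}{k}. \tag{5}
$$

Thus $f_A>0$ exactly when $u>u^\circ$. The function $f_A$ increases with $u$. It extends analytically to $\varepsilon=0$, where it equals $\kappa k(u-u^\circ)/4$.

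### C. Adaptive control problem

Fix $0<x_-<x_0<1-\delta<1$ and put $I=[x_-,1-\delta]$. For simplicity, $nx_-$, $nx_0$, and $n\delta$ are integers. The intervention ends at the first step $T$ at which $X$ reaches an endpoint of $I$, and all processes are stopped there. Reaching $1-\delta$ is *success*, and reaching $x_-$ is *failure*.

A *protocol* $\pi$ chooses $u_\tau\ge0$ as a measurable function of $X_0,\dots,X_\tau$ and an independent random seed. Its cost is

$$
J(\pi,A)=\mathbb E_A\Big[\frac1M\sum_{\tau<T}m(X_\tau)^2u_\tau^2\Big]+\Lambda\,\mathbb P_A(\text{failure}).
$$

Since a step lasts $1/n$ time units, the first term is the cost index of [6] divided by $n^2(n-1)^2/(2\varepsilon)$. The penalty $\Lambda$ prevents the institution from saving money by letting cooperation collapse.

Let $\Omega$ be the set of pairs $(A,\varepsilon)$, with $A$ as in (2) and $0\le\varepsilon\le1$, such that

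$$
(2-\beta)c>(\alpha-\beta)b,\qquad
\omega\,|\alpha+\beta-\alpha\beta|\max_{x\in I}|y(x)|<k\ln2. \tag{6}
$$

Write $\Omega_\varepsilon=\{A:(A,\varepsilon)\in\Omega\}$. The first inequality is the standing condition of [6], and says that $u^\circ>0$ on $[0,1]$. The second holds for all errors when selection is weak, and for small errors at any given strength of selection.

Our benchmark is

$$
V_A(x)=\int_x^{1-\delta}\frac{m(z)^2\gamma_A(z)}{z(1-z)}\,dz,\qquad
\gamma_A(x)=\inf_{u>u^\circ(x)}\frac{u^2}{f_A(x,u)}. \tag{7}
$$

Along the mean-field equation $\dot x=x(1-x)f_A$, we have $m^2u^2\ge-\frac{d}{dt}V_A(x)$, with equality at the minimizer in (7). Hence $V_A(x_0)$ is the optimal mean-field cost for an institution that knows $A$. At $\varepsilon=0$ the minimizer is $2u^\circ$, which is the protocol of [6, Theorem 1].

Define the *regret* of a protocol, and the *minimax regret* over a set $\Theta$, by

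$$
R(\pi,A)=\frac{J(\pi,A)}{V_A(x_0)}-1,\qquad
\mathcal R(\Theta)=\inf_\pi\sup_{A\in\Theta}R(\pi,A).
$$

The protocol may depend on $\Theta$ and on every model parameter except $A$. We assume the following throughout.

**Assumption 1.** The pair $(A,\varepsilon)$ belongs to a fixed compact set $\mathcal A\times\mathcal E\subset\Omega$.

**Assumption 2.** The number $y_0=y(x_0)$ is nonzero, that is, $x_0\ne(1-p)c/b$.

**Assumption 3.** The penalty satisfies $\Lambda>V_A(x_-)$ on $\mathcal A\times\mathcal E$.

The *fixed data* are $b,c,p,x_-,x_0,\delta,\Lambda,\mathcal A$, and $\mathcal E$. In particular, $N\asymp n\omega$, and all bounds are uniform in $n$ and in $\varepsilon\in\mathcal E\setminus\{0\}$.

**Remark 1.** Excluding self-interaction from the average payoffs replaces $(b,c)$ in (1) by $(bn/(n-1),\,c+b/(n-1))$. Our hypotheses are open conditions, our constants are locally uniform in $(b,c)$, and $V_A$ changes by $O(1/n)$. The results therefore hold for that convention too.

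## III. Theoretical analysis

### A. Properties of the informed protocol

We first show that regret is essentially the squared deviation from the informed protocol. We also identify a change of parameters that this protocol cannot initially detect.

**Lemma 1.** For $(A,\varepsilon)\in\Omega$ and $x\in I$, the infimum in (7) is attained at a unique point $u_A^*(x)$. This point is a simple zero of $H=u\,\partial_uf_A-2f_A$ and is real-analytic in $(x,A,\varepsilon)$. Uniformly on $I\times\mathcal A\times\mathcal E$ and for all $u\ge0$,

$$
\ell_A(x,u):=m(x)^2\big[u^2-\gamma_A(x)f_A(x,u)\big]\asymp\big(u-u_A^*(x)\big)^2. \tag{8}
$$

**Proof:** In this proof, primes denote derivatives in $u$. We claim that $g=\sqrt{f_A}$ satisfies $g''<0$ on $(u^\circ,\infty)$. This is clear for $\varepsilon=0$.

For $\varepsilon>0$, put $q_1=\sigma(-s_1)$, $q_2=\sigma(s_2)$, and $\Phi=\varepsilon f_A=1-q_1-q_2$. Then $q_i'=-\lambda_iq_i(1-q_i)$, where

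$$
\lambda_1=\omega(1-p\beta)>0,\qquad \lambda_2=\omega(1-(1-p)\alpha)>0.
$$

At $u=u^\circ$ we have $s_1=s_2=-\omega(\alpha+\beta-\alpha\beta)y/k$. By (6), $q_i<2/3$ there, and hence for all larger $u$. For $u>u^\circ$ we also have $0<\Phi<1-q_i$, so

$$
2\Phi(2q_i-1)<\Phi q_i<q_i(1-q_i).
$$

Therefore

$$
2\Phi\Phi''=\sum_i\lambda_i^2q_i(1-q_i)\,2\Phi(2q_i-1)
<\sum_i\lambda_i^2q_i^2(1-q_i)^2<(\Phi')^2,
$$

which proves the claim.

The positive function $g/u$ tends to zero at both ends of $(u^\circ,\infty)$. Its derivative has the sign of $ug'-g$, and $(ug'-g)'=ug''<0$. It thus has a unique maximizer, which is the only zero of $H=2g(ug'-g)$ in this interval and is simple. The implicit function theorem gives analyticity.

For $u>u^\circ$, we have $u^2-\gamma_Af_A=(u-\sqrt{\gamma_A}\,g)(u+\sqrt{\gamma_A}\,g)$. The first factor is nonnegative, vanishes only at $u_A^*$, and has positive second derivative. For $0\le u\le u^\circ$, the expression $u^2-\gamma_Af_A$ is positive. Hence $\ell_A/(u-u_A^*)^2$ extends to a positive continuous function of all its arguments. Since $|f_A|\lesssim1+u$, it tends uniformly to $m(x)^2$ as $u\to\infty$. Compactness gives (8). ∎

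Let $P_A(x)=\Pi(x,u_A^*(x))$ be the payoff vector under the informed protocol. With $P=(P_1,P_2)^\top=P_A(x_0)$ and $s=\varepsilon AP$, define

$$
\zeta=\det\big(P,\partial_xP_A(x_0)\big),\qquad
\chi=y_0\big[\sigma'(s_1)P_2+\sigma'(s_2)P_1\big]. \tag{9}
$$

The quantity $\zeta$ measures how fast the payoff vector turns as cooperation spreads. Next put

$$
\nu=(P_2,-P_1)^\top,\qquad B=\nu\nu^\top/|\nu|^2. \tag{10}
$$

By (1), $\nu^\top\mathbf a=y_0\ne0$, so $B$ is well defined. It satisfies $\|B\|=1$ and $BP=0$. Consequently, adding a multiple of $B$ to $A$ changes no imitation probability at the initial state and its optimal incentive. The next lemma shows that it nevertheless changes the optimal incentive, for almost every $A$.

**Lemma 2.** The following statements hold on $\Omega$.

1. The derivative of $A\mapsto u_A^*(x_0)$ in direction $B$ is nonzero if and only if $\chi\ne0$.
2. If $\varepsilon=0$, then $\zeta=bc$. If $\alpha=\beta=0$, then $\zeta>0$.
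3. For each $\varepsilon\in[0,1]$, the zero sets of $\zeta$ and $\chi$ are closed in $\Omega_\varepsilon$ and have Lebesgue measure zero.

**Proof:** 1) Hold $(x,u)=(x_0,u_A^*(x_0))$ fixed and move $A$ in direction $B$. Then $s$ and $f_A$ do not change. Also,

$$
\partial_uf_A=\sigma'(s_1)(A\mathbf a)_1-\sigma'(s_2)(A\mathbf a)_2,
\qquad B\mathbf a=y_0\nu/|\nu|^2.
$$

The directional derivative of $H$ is therefore $u\chi/|\nu|^2$. Since the zero of $H$ is simple, the claim follows.

2) By (1), $\zeta=b(u_A^*-c)-y_0\,\partial_xu_A^*$, evaluated at $x_0$. At $\varepsilon=0$ we have $u_A^*=2c-2(\alpha-\beta)y/k$, which gives $\zeta=bc$.

If $\alpha=\beta=0$ and $\varepsilon>0$, then $\varepsilon f_A=\tanh(\omega(u-c)/2)$. The number $w=u_A^*-c>0$ then solves

$$
\omega(c+w)=2\sinh(\omega w) \tag{11}
$$

and does not depend on $x$. Hence $\zeta=bw>0$.

3) The open set $\Omega_\varepsilon$ is connected: two of its points can be joined by making $\kappa$ small and moving along a segment in $(\alpha,\beta)$. Both functions are analytic, so it suffices to show that neither vanishes identically. Part 2 does this for $\zeta$.

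At $\varepsilon=0$,

$$
4\chi=y_0\big[2y_0+(2p-1)(u_A^*(x_0)-c)\big].
$$

This is nonzero if $p=1/2$, and is a nonconstant function of $A$ otherwise. For $\varepsilon>0$ and $\alpha=\beta=0$, we have $\chi=y_0\sigma'(\omega w)[2y_0+(2p-1)w]$. By (11), $(\omega w)^3\le3\omega c$, so $w\to0$ as $\kappa\to\infty$. Thus $\chi\ne0$ for large $\kappa$. ∎

Define the accumulated deviation from the informed protocol by

$$
\mathcal L(\pi,A)=\frac1M\,\mathbb E_A\sum_{\tau<T}\big(u_\tau-u_A^*(X_\tau)\big)^2.
$$

**Lemma 3.** For $N\ge K$, every protocol satisfies

$$
K^{-1}\mathcal L-K/N\;\le\;R\;\le\;K\big(\mathcal L+\mathbb P_A(\text{failure})+1/N\big). \tag{12}
$$

The informed protocol $u_\tau=u_A^*(X_\tau)$ has $|R|\lesssim1/N$.

**Proof:** Taylor's formula gives, for $\tau<T$,

$$
\mathbb E_A\big[V_A(X_{\tau+1})-V_A(X_\tau)\mid\text{history}\big]
=\frac{\ell_A-m^2u_\tau^2+O(1/N)}{M}.
$$

Let $J_i$ and $l_i$ be the expected sums of $m^2u_\tau^2/M$ and $\ell_A/M$ over $\tau<\min(T,i)$. By (8), they are finite or infinite together. Since $u_A^*\gtrsim1$, (8) also gives $m^2u^2+\ell_A\gtrsim1$. Therefore $\mathbb E_A\min(T,i)\lesssim M(J_i+l_i)$, and in the finite case

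$$
\big|J_i+\mathbb E_AV_A(X_{\min(T,i)})-V_A(x_0)-l_i\big|\le\frac KN(J_i+l_i).
$$

For large $N$, this implies $J_i\le3l_i+K$ and $l_i\le3J_i+K$. If these sequences diverge, then $R=\mathcal L=\infty$ and (12) holds. Otherwise $\mathbb E_AT<\infty$, and letting $i\to\infty$ gives

$$
J-V_A(x_0)=l_\infty+\big(\Lambda-V_A(x_-)\big)\mathbb P_A(\text{failure})+O\Big(\frac{1+l_\infty}{N}\Big).
$$

Now (8) and Assumption 3 give (12).

Under the informed protocol, $\mathcal L=0$ and the drift in (4) is $\gtrsim1/M$ per step. Optional stopping gives $\mathbb E_AT\lesssim M$, so $\mathbb E_AW_T^2\lesssim1/N$. Failure requires $W_T\le x_--x_0$, which has probability $O(1/N)$ by Chebyshev's inequality. ∎

By Lemma 3, replacing $V_A(x_0)$ with the exact informed optimum of the finite population changes the benchmark by only $O(1/N)$.

### B. Lower bound for all incentive protocols

Let $r>0$ describe the accuracy with which $A$ is known in advance. Put

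$$
h=\min\{r,N^{-1/5}\},\qquad t=(Nh^2)^{-1/3},\qquad
\psi=h^2t=\min\{r^{4/3}N^{-1/3},\,N^{-3/5}\}. \tag{13}
$$

Then $h\le N^{-1/5}\le t$ and $N\psi=t^{-2}$. When $\min\{N,Nr^2\}$ is large, $t$ is small and $\psi$ is much larger than $1/N$.

We show that a protocol with small regret cannot reliably detect a change of size comparable to $h$ in direction $B$ during its first $Mt$ steps. Missing this change costs an amount of order $h^2t$.

**Theorem 1.** Suppose that $\chi\ne0$ on $\mathcal A\times\mathcal E$. There is a constant $K$ such that, whenever $\mathcal B(A_0,r)\subset\mathcal A$ and $\min\{N,Nr^2\}\ge K$,

$$
\mathcal R\big(\mathcal B(A_0,r)\big)\ge K^{-1}\min\{r^{4/3}N^{-1/3},\,N^{-3/5}\}.
$$

**Proof:** Form $P$ and $B$ at $A_0$, and put $A_1=A_0+\eta hB$. The constant $\eta\in(0,1]$ is chosen below. Subscripts $0$ and $1$ refer to these two matrices, both of which lie in the ball.

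By Lemma 2 and uniform continuity of the derivative, there are constants $d>0$ and $\mu\in(0,1]$ such that $[x_0-d,x_0+d]\subset I$ and, for large $N$,

$$
|u_1^*(x)-u_0^*(x)|\ge\mu\eta h\qquad\text{if }|x-x_0|\le d. \tag{14}
$$

Put $\Delta=\mu^2\eta^2h^2t$, so that $\Delta\le t^3$. We prove that every protocol satisfies

$$
\max\{\mathcal L(\pi,A_0),\mathcal L(\pi,A_1)\}\ge\Delta/16. \tag{15}
$$

We may assume that $\mathcal L(\pi,A_0)\le\Delta/16$.

*Step 1: The state moves little.* Let $L=\lceil Mt\rceil\le2Mt$. Let $S$ be the minimum of $L$ and the first step at which $|X_\tau-x_0|\ge K_1t$. For any fixed $K_1$ and small $t$, we have $K_1t\le d$, and hence $S\le T$.

Since $|f_{A_0}|\lesssim1+(u-u_0^*)^2$, equation (4) gives

$$
\mathbb E_0|X_S-x_0|\lesssim t+\mathcal L(\pi,A_0)+\sqrt{t/N}\lesssim t.
$$

The implied constant does not depend on $K_1$ or $\eta$. By Markov's inequality, we can fix $K_1$ so that $\mathbb P_0(S<L)\le1/4$.

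*Step 2: The history carries little information.* One step of (3) can be generated in two stages. First draw the strategies of the revising agent and its role model, with probabilities independent of $A$. If the strategies differ, decide imitation by a Bernoulli trial.

Two Bernoulli laws with log-odds $s$ and $s'$ have Kullback–Leibler divergence at most $(s-s')^2/8$, because $\sigma'\le1/4$. The conditional divergence contributed by step $\tau$ is therefore at most $\varepsilon^2\eta^2h^2|B\Pi_\tau|^2/8$. Since $BP=0$,

$$
|B\Pi_\tau|\le|\Pi_\tau-P|\lesssim|X_\tau-x_0|+|u_\tau-u_0^*(X_\tau)|.
$$

By the chain rule, the laws under $A_0$ and $A_1$ of the seed and the history stopped at $S$ satisfy

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)
\lesssim\varepsilon^2\eta^2h^2\big(Lt^2+M\mathcal L(\pi,A_0)\big)
\lesssim\eta^2Nh^2t^3=\eta^2. \tag{16}
$$

Fix $\eta$ so that this divergence is at most $1/8$. Pinsker's inequality [16] bounds total variation by $\sqrt{\mathrm{KL}/2}$. Hence the two probabilities of any event determined by this history differ by at most $1/4$.

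*Step 3: The protocol is costly under $A_1$.* Consider the event

$$
\mathcal H=\Big\{S=L,\ \ \frac1M\sum_{\tau<S}\big(u_\tau-u_0^*(X_\tau)\big)^2\le\frac\Delta4\Big\}.
$$

Step 1 and Markov's inequality give $\mathbb P_0(\mathcal H)\ge1/2$. By Step 2, $\mathbb P_1(\mathcal H)\ge1/4$.

On $\mathcal H$, (14) gives $M^{-1}\sum_{\tau<L}(u_1^*(X_\tau)-u_0^*(X_\tau))^2\ge\Delta$. The triangle inequality in $\mathbb R^L$ then gives

$$
\frac1M\sum_{\tau<L}\big(u_\tau-u_1^*(X_\tau)\big)^2\ge\frac\Delta4.
$$

Thus $\mathcal L(\pi,A_1)\ge\Delta/16$, which proves (15).

By Lemma 3, one of the two regrets is at least $K^{-1}\psi-K/N$. Since $N\psi=t^{-2}$ is large, the theorem follows. ∎

**Remark 2.** The bound also holds on average over any fixed ball on which $\chi\ne0$. Take $h=N^{-1/5}$. On the concentric ball of half the radius, the map $A_0\mapsto A_1$ is within $O(h)$ of the identity in the $C^1$ norm. It is therefore injective, with Jacobian close to one. Integrating (15) and using (12) shows that every protocol has average regret $\gtrsim N^{-3/5}$.

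### C. An incentive protocol attaining the lower bound

The protocol first probes briefly with two different incentives. After that, it learns from the turning of the payoff vector.

Let $\Theta\subset\mathcal A$ be a compact set of diameter at most $2r$ that contains the true matrix. For a block of consecutive steps, define

$$
Y_\tau=\frac1{X_\tau(1-X_\tau)}
\begin{pmatrix}\mathbb I\{X_{\tau+1}>X_\tau\}\\ \mathbb I\{X_{\tau+1}<X_\tau\}\end{pmatrix}.
$$

The *block estimate* $\hat A$ is the lexicographically smallest minimizer over $A'\in\Theta$ of the usual logistic loss

$$
Q(A')=\sum_\tau\sum_{i=1}^2\Big[\ln\big(1+e^{\varepsilon(A'\Pi_\tau)_i}\big)-\varepsilon Y_{\tau,i}(A'\Pi_\tau)_i\Big].
$$

Its accuracy is governed by $G=\sum_\tau\Pi_\tau\Pi_\tau^\top$. The Cauchy–Binet formula gives

$$
\det G=\sum_{\tau<\tau'}\det(\Pi_\tau,\Pi_{\tau'})^2. \tag{17}
$$

**Lemma 4.** Consider a block of $L$ steps starting at a deterministic time. Let $e$ be a unit vector determined at its start, and let $\rho,K_0>0$. Let $\mathcal G$ be an event on which the intervention lasts through the block and

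$$
\max_\tau|\Pi_\tau|\le K_0,\qquad \max_\tau|e^\top\Pi_\tau|\le K_0\rho,\qquad \det G\ge L^2\rho^2/K_0.
$$

Then $\mathbb E_A[\|\hat A-A\|^4;\mathcal G]\lesssim(\varepsilon^2L\rho^2)^{-2}$, with a constant that may also depend on $K_0$.

The proof is in Appendix A.

Let $\bar u$ be the maximum of $u_A^*(x)$ over $I\times\mathcal A\times\mathcal E$. By compactness, there are $v,\bar v,r_0>0$ such that the following hold for $x\in I$ and $A,A'\in\mathcal A$.

- **(a)** We have $x(1-x)f_A(x,u)\ge v$ if $u=\bar u$, or if $u=u_{A'}^*(x)$ with $\|A'-A\|\le r_0$.
- **(b)** We have $|x(1-x)f_A(x,u)|\le\bar v$ for $0\le u\le\bar u$.

Suppose now that $\zeta\ne0$ on $\mathcal A\times\mathcal E$. There is then an interval $U=[x_0-d,x_0+d]$ in the interior of $I$ such that, for $x,x'\in U$ and $A'\in\mathcal A$,

$$
\big|\det(\Pi(x,0),\Pi(x',\bar u))\big|\gtrsim1,\qquad
\big|\det(P_{A'}(x),P_{A'}(x'))\big|\gtrsim|x-x'|. \tag{18}
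$$

Indeed, the first determinant equals $-\bar uy_0$ at $x=x'=x_0$. The second equals $\int_x^{x'}\det(P_{A'}(x),\partial_zP_{A'}(z))\,dz$, and its integrand is close to the value of $\zeta$ at $A'$. Put $t_*=d/(4\bar v)$.

> **Algorithm 1: Adaptive combined incentive**
>
> The algorithm stops as soon as the intervention ends.
>
> 1. If $r>N^{-1/5}$, alternate between the incentives $0$ and $\bar u$ for $L_0=2\lceil MN^{-3/5}\rceil$ steps, and let $\hat A_0$ be the block estimate. Otherwise, put $L_0=0$ and choose any $\hat A_0\in\Theta$.
> 2. Put $L_j=2^{j-1}\lceil Mt\rceil$ for $j\ge1$, and let $j_*$ be the largest $j$ with $L_j\le Mt_*$. For $j=1,\dots,j_*$, use $u_\tau=u^*_{\hat A_{j-1}}(X_\tau)$ for $L_j$ steps, and let $\hat A_j$ be the estimate from that block.
> 3. Use $u_\tau=u^*_{\hat A_{j_*}}(X_\tau)$ until step $\tau_*=\lceil M(3t_*+2/v)\rceil$.
> 4. From then on, use $u_\tau=\bar u$.

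**Theorem 2.** Suppose that $\zeta\ne0$ on $\mathcal A\times\mathcal E$. There is a constant $K$ such that, if $\min\{N,Nr^2\}\ge K$, then for every nonempty compact $\Theta\subset\mathcal A$ of diameter at most $2r$, Algorithm 1 satisfies

$$
\sup_{A\in\Theta}R(\pi,A)\le K\min\{r^{4/3}N^{-1/3},\,N^{-3/5}\}.
$$

**Proof:** Fix $A\in\Theta$ and write $t_j=L_j/M$. Since $t$ is small, $j_*\ge1$ and $t_{j_*}>t_*/2$. Blocks $0,\dots,j_*$ take at most $3Mt_*$ steps in total.

*Step 1: Fluctuations.* Let

$$
\mathcal W=\Big\{\max_{\tau\le\tau_*}|W_\tau|\le N^{-2/5}\Big\}.
$$

The maximal Azuma–Hoeffding inequality gives

$$
\mathbb P_A(\mathcal W^c)\le2\exp\Big(-\frac{N^{-4/5}n^2}{8\tau_*}\Big)\le2e^{-N^{1/5}/K}\lesssim\frac1N.
$$

On $\mathcal W$, (4) and (b) give $|X_\tau-x_0|\le3d/4+N^{-2/5}\le d$ throughout the blocks. Thus the state stays in $U$, and all blocks are completed.

*Step 2: Estimation.* For $0\le j\le j_*+1$, let

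$$
\mathcal G_j=\mathcal W\cap\{\|\hat A_i-A\|\le r_0\text{ for all }i<j\}.
$$

We claim that

$$
\mathbb E_A\big[\|\hat A_j-A\|^4;\mathcal G_j\big]\lesssim64^{-j}h^4,\qquad0\le j\le j_*. \tag{19}
$$

First let $j=0$. If $L_0=0$, then $\|\hat A_0-A\|\le2r=2h$. Otherwise, (17) and (18) give $\det G\gtrsim L_0^2$ on $\mathcal W$. Lemma 4 with $\rho=1$ then gives the bound $(\varepsilon^2L_0)^{-2}\le N^{-4/5}=h^4$.

Now let $j\ge1$ and work on $\mathcal G_j$. By (a), any two steps of block $j$ with $\tau'-\tau\ge L_j/2$ satisfy

$$
X_{\tau'}-X_\tau\ge vt_j/2-2N^{-2/5}\ge vt_j/4,
$$

because $t_j\ge N^{-1/5}$. There are at least $L_j^2/10$ such pairs. Hence (17) and (18) give $\det G\gtrsim L_j^2t_j^2$.

Choose $e$ perpendicular to the first payoff vector of the block. By (b), the state moves by $O(t_j)$ during the block, so $|e^\top\Pi_\tau|\lesssim t_j$. Lemma 4 with $\rho=t_j$ gives the bound $(Nt_j^3)^{-2}$. Since $t_j\ge2^{j-1}t$ and $Nt^3=h^{-2}$, this proves (19).

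*Step 3: Reaching the target.* Put $\mathcal G=\mathcal G_{j_*+1}$. If $r\le N^{-1/5}$, then $2r\le r_0$ for large $N$, so $\mathcal G=\mathcal W$. Otherwise, (19) and Markov's inequality give $\mathbb P_A(\mathcal G^c)\lesssim1/N+h^4\lesssim N^{-4/5}$. In both cases,

$$
\mathbb P_A(\mathcal G^c)\lesssim\psi. \tag{20}
$$

On $\mathcal G$, stage 3 of the algorithm starts in $U$ and has drift at least $v/M$ per step. Failure by step $\tau_*$ would require $W$ to fall by at least $x_0-d-x_-$, which $\mathcal W$ excludes. At least $2M/v$ steps are available in this stage, so continuing to $\tau_*$ would give $X_{\tau_*}\ge2-2N^{-2/5}>1$. Thus the intervention succeeds before $\tau_*$ on $\mathcal G$.

*Step 4: Cost.* All incentives used lie in $[0,\bar u]$. By (20), steps before $\tau_*$ on $\mathcal G^c$ contribute $O(\psi)$ to $\mathcal L$.

Conditionally on $T>\tau_*$, (a) and optional stopping bound the expected number of remaining steps by $M/v$. Since $\{T>\tau_*\}\subset\mathcal G^c$, these steps also contribute $O(\psi)$. Probing, if it takes place, contributes $O(L_0/M)=O(\psi)$.

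Finally, each $\hat A_j$ is used for $O(2^jMt)$ steps. This includes $j=j_*$, because $2^{j_*}t\asymp1$. The map $A\mapsto u_A^*(x)$ is uniformly Lipschitz on $\mathcal A$. By (19) and the Cauchy–Schwarz inequality, the contribution of these steps on $\mathcal G$ is

$$
\lesssim\sum_{j=0}^{j_*}2^jt\cdot8^{-j}h^2\lesssim\psi.
$$

Thus $\mathcal L+\mathbb P_A(\text{failure})\lesssim\psi$, and Lemma 3 completes the proof. ∎

Together, Theorems 1 and 2 give our main conclusion.

**Corollary 1.** Let $x_0\ne(1-p)c/b$, let $\Theta$ be a fixed compact set with nonempty interior, and let $\Lambda$ be a sufficiently large fixed penalty.

1. *Weak selection.* Suppose that all matrices in $\Theta$ have the form (2) and satisfy $(2-\beta)c>(\alpha-\beta)b$. Then there are $\varepsilon_0,K>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $n\varepsilon\ge K$,
$$
K^{-1}(n\varepsilon)^{-3/5}\le\mathcal R(\Theta)\le K(n\varepsilon)^{-3/5}. \tag{21}
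$$
2. *Non-weak selection.* Fix $\varepsilon\in(0,1]$ and suppose that $\Theta\subset\Omega_\varepsilon$. Then the lower bound in (21) holds for large $n$. The upper bound also holds if $\Theta$ avoids the null set $\{\zeta=0\}$, which is closed in $\Omega_\varepsilon$.

**Proof:** 1) We have $\Theta\subset\Omega_0$, where $\zeta=bc$. By Lemma 2, $\Theta$ contains a ball on which $\chi\ne0$ at $\varepsilon=0$. By compactness, (6) and $\zeta\ne0$ persist on $\Theta$, and $\chi\ne0$ persists on the ball, for $\varepsilon\in\mathcal E=[0,\varepsilon_0]$. Apply Theorem 1 with $\mathcal A$ equal to the ball, and Theorem 2 with $\mathcal A=\Theta$. In each case $r$ is fixed, so $\psi=N^{-3/5}$ for large $N$.

2) The same argument applies with $\mathcal E=\{\varepsilon\}$. ∎

**Remark 3.** Near any point where $\zeta\chi\ne0$, the two theorems give $\mathcal R(\mathcal B(A_0,r))\asymp\psi$ for $r\ge KN^{-1/2}$. A preliminary measurement of the parameters therefore improves the order of the regret only if its error is of smaller order than $N^{-1/5}$.

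### D. Comparison with a partially informed institution

The next theorem shows that the exponent $3/5$ generically requires both the errors and the strength of selection to be unknown.

**Theorem 3.** Suppose that one of the following holds.

1. All matrices in $\mathcal A$ have the same errors $(\alpha,\beta)$.
2. All matrices in $\mathcal A$ have the same $\kappa$, and neither coordinate of $P_A(x_0)$ vanishes on $\mathcal A\times\mathcal E$.

Then $\mathcal R(\mathcal A)\lesssim(\ln N)/N$ for large $N$.

**Proof:** For a sufficiently small interval $U=[x_0-d,x_0+d]$, we have

$$
|(A'-A)P_{A''}(x)|\gtrsim\|A'-A\|\qquad(A,A',A''\in\mathcal A,\ x\in U). \tag{22}
$$

In case 1, $A'-A=(\kappa'/\kappa-1)A$. All the matrices share the same $u^\circ$, so

$$
(1,-1)AP_{A''}(x)=\kappa k\big(u_{A''}^*(x)-u^\circ(x)\big)\gtrsim1,
$$

which gives (22). In case 2, $A'-A$ is diagonal and both coordinates of $P_{A''}(x)$ are bounded away from zero, which again gives (22).

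Run Algorithm 1 with this $U$, with $\Theta=\mathcal A$ and $L_0=0$, and with $t$ replaced by $1/N$. Step 1 of the proof of Theorem 2 is unchanged. On $\mathcal W$, (22) and inequality (A.1) of Appendix A give $\|\hat A_j-A\|\lesssim\|Z\|/(\varepsilon L_j)$ for $j\ge1$. Here $Z$ is a sum of $L_j$ bounded martingale differences. Hence

$$
\mathbb E_A\big[\|\hat A_j-A\|^2;\mathcal W\big]\lesssim\frac1{Nt_j}.
$$

The event $\mathcal G=\mathcal W\cap\{\|\hat A_{j_*}-A\|\le r_0\}$ therefore has probability $1-O(1/N)$. As before, the intervention succeeds before $\tau_*$ on $\mathcal G$, and $\mathcal G^c$ contributes $O(1/N)$ to $\mathcal L$.

On $\mathcal G$, the first block contributes $O(t_1)=O(1/N)$. Each later block, and stage 3, also contributes $O(1/N)$ by the last display. There are $O(\ln N)$ blocks, so Lemma 3 gives the result. ∎

## IV. Numerical examples

The following values are calculated directly from the formulas above. Throughout, $b=2$, $c=1$, and $p=1/2$.

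### A. Two populations that initially behave identically

Let $x_0=3/4$, and compare an error-free population having $\kappa=1$ with a population having $(\alpha,\beta,\kappa)=(-2/3,\,2/9,\,3/2)$. Their matrices are

$$
\begin{pmatrix}1&-1\\-1&1\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}7/6&-3/2\\-3/2&5/2\end{pmatrix}.
$$

At $u=2$, the payoff vector is $(3/2,1/2)^\top$, and both matrices send it to $(1,-1)^\top$. The two populations therefore have identical transition probabilities at this state and incentive.

Their optimal incentives in the weak-selection limit are nevertheless $2$ and $14/5$. In that limit, an incentive $u>u^\circ$ multiplies the optimal cost per unit of progress by $u^2/[4u^\circ(u-u^\circ)]$. Using $u=2$ for the second population gives the factor $25/21$, an excess of about 19%. Using $u=14/5$ for the first gives $49/45$, an excess of about 9%.

### B. Ignoring the errors

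For $(\alpha,\beta)=(-0.8,0.8)$, equation (5) gives $u^\circ(x)=0.6+1.6x$. Under the error-free protocol $u=2$, the mean-field dynamics stall at $x=7/8$. A protocol tuned to the wrong errors can thus miss the target altogether.

### C. Range of the assumptions

The non-weak selection calculations in [6] use $\alpha=\beta=1/2$, $x_0=0.15$, and $\delta=0.01$. Here $k=1.5$, $y_0=-0.2$, and $\max_I|y|=1.48$. Assumption 2 holds, and (6) holds for all $\omega\le0.93$. In the weak-selection limit, $\zeta=2$ and $\chi=0.02$.

## V. Conclusion and discussion

We have determined the order of the cost of learning payoff-observation errors while establishing cooperation. Under the conditions of Corollary 1, the informed cost can be approached to within a relative excess of order $(n\omega)^{-3/5}$, and no protocol achieves a smaller order in the worst case. Any strict saving that errors produce in [6] is therefore also available to an uninformed institution when selection is weak and $n\omega$ is large. Approaching it is polynomially more expensive than when the errors are known, because a fixed payoff vector reveals only two combinations of the three unknown parameters.

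The results have several limits. They identify orders and leave the best constants open. They require large $n\omega$, so they do not describe the simulations in [6] with $n\omega=1$. We have not treated the initial level $x_0=(1-p)c/b$ or parameters violating (6), and our upper bound excludes the null set on which $\zeta=0$. Finally, the rewarding preference $p$ is fixed and the population is well mixed. On a network, agents experience different payoff vectors at the same time, and it would be interesting to know when this variation removes the confounding.

## Appendix A

We prove Lemma 4. Put $D=\hat A-A$ and

$$
\xi_\tau=Y_\tau-\big(\sigma(s_1),\sigma(s_2)\big)^\top,\qquad
Z=\sum_\tau\xi_\tau\Pi_\tau^\top,
$$

where $s=\varepsilon A\Pi_\tau$. Set $\xi_\tau=0$ once the intervention has ended. By (3), the $\xi_\tau$ are martingale differences, and they are bounded because $X_\tau\in I$.

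On $\mathcal G$, the arguments of $z\mapsto\ln(1+e^z)$ in $Q$ lie in a fixed bounded interval. Its second derivative is bounded below there by a positive constant. Taylor's formula and $Q(\hat A)\le Q(A)$ give

$$
\varepsilon\sum_\tau|D\Pi_\tau|^2\lesssim\sum_\tau\xi_\tau^\top D\Pi_\tau=\operatorname{tr}(DZ^\top). \tag{A.1}
$$

This inequality uses only the boundedness of the payoff vectors.

The left side equals $\varepsilon\|DG^{1/2}\|^2$, and the right side is at most $\|DG^{1/2}\|\,\|ZG^{-1/2}\|$. Hence

$$
\lambda_{\min}(G)\|D\|^2\le\|DG^{1/2}\|^2\lesssim\varepsilon^{-2}\operatorname{tr}(ZG^{-1}Z^\top). \tag{A.2}
$$

Complete $e$ to an orthonormal basis $(e',e)$. In this basis, on $\mathcal G$,

$$
G_{11}\lesssim L,\qquad G_{22}\lesssim L\rho^2,\qquad
\lambda_{\min}(G)\ge\frac{\det G}{\operatorname{tr}G}\gtrsim L\rho^2.
$$

The formula for a $2\times2$ inverse and the inequality $G_{12}^2\le G_{11}G_{22}$ give

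$$
\operatorname{tr}(ZG^{-1}Z^\top)\le\frac{2\big(G_{22}|Ze'|^2+G_{11}|Ze|^2\big)}{\det G}
\lesssim\frac{|Ze'|^2+\rho^{-2}|Ze|^2}{L}.
$$

Substituting into (A.2), we obtain on $\mathcal G$

$$
\|D\|^2\lesssim\frac{|Ze'|^2+\rho^{-2}|Ze|^2}{\varepsilon^2L^2\rho^2}. \tag{A.3}
$$

Multiply the $\tau$th summands of $Ze'$ and $\rho^{-1}Ze$ by the indicator of

$$
\{|\Pi_\tau|\le K_0,\ |e^\top\Pi_\tau|\le K_0\rho\}.
$$

This changes neither sum on $\mathcal G$. The indicator is determined before the outcome of step $\tau$, so the modified sums are martingales with uniformly bounded increments. By the Azuma–Hoeffding inequality, their fourth moments are $O(L^2)$. Squaring (A.3) and taking expectations gives

$$
\mathbb E_A\big[\|D\|^4;\mathcal G\big]\lesssim(\varepsilon^2L\rho^2)^{-2}.\qquad∎
$$
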